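# Limits of the Weiss–Weiss Riccati equation for hyperbolic PDEs with a matrix-valued speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hastir, Jacob and Zwart solved the Weiss–Weiss operator Riccati equation for boundary controlled hyperbolic PDEs with a scalar speed. We show that this equation can cease to be defined at the optimal cost operator when the speed is a positive definite matrix function. For two or more components, one arbitrarily small Gevrey perturbation of the inverse speed has this effect for all strictly contractive boundary conditions at once. The only exceptions are a zero input matrix and a matrix Riccati solution that is a multiple of the identity. For exponentially stable systems, the equation does hold if the coefficient is analytic, or if it is Hölder continuous of exponent greater than $1/2$ with eigenvalues of constant multiplicities. Two examples show that analytic cannot be replaced by smooth, and that the exponent $1/2$ does not suffice.

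## 1. Introduction

In Linear-Quadratic (LQ) optimal control, the input of a system $\dot z=Az+Bu$, $y=Cz+Du$ is chosen to minimize
$$J(z_0,u)=\int_0^\infty \|u(t)\|^2+\|y(t)\|^2\,dt .$$
Suppose that the system is well-posed, regular and exponentially stable, with transfer function $G$ and finitely many inputs and outputs. The minimum is then $\langle Zz_0,z_0\rangle$ for a bounded operator $Z\ge0$. The Popov function admits a factorization
$$\Phi(i\omega):=I+G(i\omega)^*G(i\omega)=\chi(i\omega)^*\chi(i\omega),$$
where $\chi$ and $\chi^{-1}$ belong to $\mathbf H^\infty$ of the right half-plane. This spectral factor is unique up to a constant unitary left factor. It is called *regular* if $\Omega=\lim_{\sigma\to+\infty}\chi(\sigma)$ exists.

Assuming that $\chi$ is regular, Weiss and Weiss [1] and Staffans [2] obtained the equation
$$2\operatorname{Re}\langle Az,Zz\rangle+\|Cz\|^2=\big\langle(\Omega^*\Omega)^{-1}(B_w^*Z+D^*C)z,\,(B_w^*Z+D^*C)z\big\rangle \tag{1}$$
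for $z\in D(A)$. Here $B_w^*x=\lim_{\sigma\to+\infty}B^*\sigma(\sigma-A^*)^{-1}x$ is the Yosida extension, defined where the limit exists. A simple example explaining the need for $\Omega$ and $B_w^*$ is given in [3].

Regularity of $\chi$ is known in several cases. They include impulse responses made of summable point delays and an integrable part [4, 5, 6], and various smoothing assumptions [7]. It is not automatic, as a transfer function constructed in [1] shows. The integral Riccati equation of [7] and the operator node Riccati equation of [8] do not require it.

For the PDEs $\partial_tz=-\partial_\zeta(\lambda_0z)$ with boundary control and observation, Hastir, Jacob and Zwart [9], building on [10], solved (1) explicitly. Their speed $\lambda_0$ is scalar but need only be measurable. In port-Hamiltonian systems its place is taken by a positive definite matrix function $\mathcal H$, see [11] and, for stability with rough $\mathcal H$, [12, 13].

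In this note we ask how much of [9] survives that change. The answer has three parts.

* One arbitrarily small Gevrey perturbation of $\lambda_0^{-1}I$ destroys (1) for all strictly contractive boundary conditions, except in two cases where (1) holds for every $\mathcal H$ (Theorem 1).
* Under exponential stability, (1) holds for analytic $\mathcal H$. It also holds for $\mathcal H\in C^\alpha$, $\alpha>1/2$, with eigenvalues of constant multiplicities (Theorem 2).
* Both conditions are sharp, already for real $2\times2$ systems with one input and one output that come to rest in finite time (Theorems 3 and 4). In an explicit smooth example, $|\chi(\sigma)|^2=1+\sin^2(\log\log\sigma)+o(1)$.

In all our counterexamples the LQ problem is uniquely solvable, but neither $\Omega$ nor the operator $B_w^*Z$ on $D(A)$ exists. We have not found in the literature an exponentially stable, regular PDE system with smooth coefficients and a non-regular spectral factor.

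Section 2 describes the systems. Section 3 contains the general negative and positive results, and Section 4 the two examples. Open questions are collected in Section 5.

## 2. System class and linear-quadratic optimal control

A *density* is a measurable Hermitian function $\mathcal H:[0,1]\to\mathbb C^{n\times n}$ with $h_0I\le\mathcal H\le h_1I$ for some $h_0,h_1>0$. Writing $w=\mathcal Hz$, we study
$$\begin{aligned}
\partial_tz(\zeta,t)&=-\partial_\zeta\big(\mathcal H(\zeta)z(\zeta,t)\big),\\
w(0,t)&=A_dw(1,t)+B_du(t),\\
y(t)&=C_dw(1,t)+D_du(t),
\end{aligned}\tag{2}$$
with $u(t)\in\mathbb C^p$ and $y(t)\in\mathbb C^m$. The state space is $X=L^2(0,1;\mathbb C^n)$ with $\langle f,g\rangle=\int_0^1g^*\mathcal Hf\,d\zeta$. The class of [9] corresponds to $\mathcal H=\lambda_0I$.

### 2.1. System theoretic properties

Let $E(\zeta,s)$ solve $\partial_\zeta E=-s\mathcal H^{-1}E$, $E(0,s)=I$, and put $E(s)=E(1,s)$. This entire function is unitary on the imaginary axis, and $\|E(s)\|\le e^{-\operatorname{Re}s/h_1}$ for $\operatorname{Re}s\ge0$.

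Take first $(A_d,B_d,C_d,D_d)=(0,I,I,0)$. The Lumer–Phillips theorem and the balance
$$\tfrac{d}{dt}\|z\|^2=\|w(0,t)\|^2-\|w(1,t)\|^2$$
show that (2) is well-posed, with transfer function $E$. Since $E$ decays, every matrix $A_d$ is an admissible feedback [14]. Hence (2) is always well-posed and regular, with $D=D_d$ and
$$G(s)=D_d+C_dE(s)\big(I-A_dE(s)\big)^{-1}B_d. \tag{3}$$

If $\|A_d\|<1$, the system is exponentially stable. Indeed, let $u=0$ and choose $\nu>0$ with $e^{-\nu}\ge\|A_d\|^2$. Then $\mathcal V=\int_0^1e^{-\nu\zeta}z^*\mathcal Hz\,d\zeta$ satisfies $\dot{\mathcal V}\le-\nu h_0\mathcal V$. If $A_d=0$, letting $\nu\to\infty$ shows that every free solution vanishes for $t>1/h_0$.

### 2.2. LQ-optimal control

For a matrix $\Pi\ge0$, put
$$P=I+D_d^*D_d+B_d^*\Pi B_d,\qquad V=D_d^*C_d+B_d^*\Pi A_d,\qquad F_d=-P^{-1}V,$$
and $\mathcal R(\Pi)=A_d^*\Pi A_d+C_d^*C_d-V^*P^{-1}V$. Completing the square gives
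$$\|u\|^2+\|C_dx+D_du\|^2+\|\Pi^{1/2}(A_dx+B_du)\|^2=x^*\mathcal R(\Pi)x+\|P^{1/2}(u-F_dx)\|^2. \tag{4}$$

If $A_d$ has spectral radius less than one, the control algebraic Riccati equation (CARE) $\Pi=\mathcal R(\Pi)$ has exactly one nonnegative solution. For this solution, $A_d+B_dF_d$ also has spectral radius less than one. When $\mathcal H=\lambda_0I$, it is shown in [9, 10] that $Z=\Pi I_X$, that (1) holds, and that
$$\chi(s)=P^{1/2}\big[I-F_d(e^{s\tau}-A_d)^{-1}B_d\big],\qquad \tau=\int_0^1\lambda_0^{-1}d\zeta. \tag{5}$$
The two spectral radius bounds ensure that $\chi^{\pm1}\in\mathbf H^\infty$.

Now let $\|A_d\|<1$ and $W\in SU(n)$. The CARE for $(A_dW,B_d,C_dW,D_d)$ reads $\Pi=W^*\mathcal R(\Pi)W$. We denote its nonnegative solution by $\Pi_W$ and set
$$P_W=I+D_d^*D_d+B_d^*\Pi_WB_d .$$

## 3. Riccati equations and spectral factorization

Throughout, $\sigma$ is real and positive. For a bounded function on the imaginary axis, the Poisson mean is
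$$\mathrm M_\sigma[f]=\frac1\pi\int_{\mathbb R}f(i\omega)\frac{\sigma\,d\omega}{\sigma^2+\omega^2}.$$
We write $f\sim g$ if $\int_{\mathbb R}\|f(i\omega)-g(i\omega)\|(1+|\omega|)^{-1}d\omega<\infty$. On bounded functions this relation respects sums, products and adjoints.

### 3.1. Weiss–Weiss operator Riccati equation and regularity

**Definition 1.** For an exponentially stable system (2), *the Weiss–Weiss equation holds* if $\chi$ is regular, the optimal cost operator satisfies $ZD(A)\subset D(B_w^*)$, and (1) is true on $D(A)$.

The next proposition shows that the first two requirements stand or fall together. The implication (i)⇒(iii) is due to [1, 2], and related converses appear in [7]. We include a short proof.

**Proposition 1.** *If (2) is exponentially stable, the following are equivalent:*

*(i) $\chi$ is regular;*

*(ii) $ZD(A)\subset D(B_w^*)$;*

*(iii) the Weiss–Weiss equation holds.*

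*Proof.* Let $\pi_+$ be the projection of $L^2(\mathbb R)$ onto $L^2(0,\infty)$. Let $\mathbb G$ and $\mathbb X$ be the causal shift-invariant operators on $L^2(\mathbb R)$ with symbols $G$ and $\chi$. Denote by $\Psi z$ the free output from the initial state $z$, and put $\Lambda=\pi_+\mathbb X^{-*}\mathbb G^*\Psi$. Then
$$J(z,u)=\|\mathbb Xu+\Lambda z\|^2+\|\Psi z\|^2-\|\Lambda z\|^2,$$
so $Z=\Psi^*\Psi-\Lambda^*\Lambda$.

Since $\mathbb X^{-*}\mathbb G^*$ is anticausal, $\Lambda$ intertwines the semigroup with the left shift, as $\Psi$ does. For $z\in D(A)$, the functions $\Psi z$ and $\Lambda z$ therefore lie in $H^1(0,\infty)$, with derivatives $\Psi Az$ and $\Lambda Az$. We have $(\Psi z)(0)=Cz$. With $Kz:=(\Lambda z)(0)$, it follows that
$$2\operatorname{Re}\langle Az,Zz\rangle+\|Cz\|^2=\|Kz\|^2. \tag{6}$$

Fix $v\in\mathbb C^p$. The input $u_\sigma(t)=e^{\sigma t}1_{t<0}\,v$ produces the state $b_\sigma=(\sigma-A)^{-1}Bv$ at time zero. Thus $\Psi b_\sigma=\pi_+\mathbb Gu_\sigma$, and anticausality gives
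$$\Lambda b_\sigma=\pi_+\mathbb X^{-*}(\mathbb X^*\mathbb X-I)u_\sigma=\pi_+\mathbb Xu_\sigma. \tag{7}$$
Consequently $\langle Zx,b_\sigma\rangle=\langle\Gamma x,u_\sigma\rangle$ for all $x\in X$, where $\Gamma=\mathbb G^*\Psi-\mathbb X^*\Lambda$. Note that $\pi_+\Gamma=0$.

Let $z\in D(A)$ and $e_\sigma(t)=e^{-\sigma t}1_{t>0}$. The function
$$h=\mathbb G^*(\Psi z-e_\sigma Cz)-\mathbb X^*(\Lambda z-e_\sigma Kz)$$
belongs to $H^1(\mathbb R)$ and satisfies $\sigma h+h'=\Gamma(\sigma+A)z$. For $t>0$ it equals $e^{-\sigma t}(\chi(\sigma)^*Kz-G(\sigma)^*Cz)$. Since $\langle\sigma h+h',u_\sigma\rangle=v^*h(0)$, we obtain
$$B^*(\sigma-A^*)^{-1}Z(\sigma+A)z=\chi(\sigma)^*Kz-G(\sigma)^*Cz.$$
Admissibility of $B$ gives $\|(\sigma-A)^{-1}B\|=O(\sigma^{-1/2})$. Hence
$$B^*\sigma(\sigma-A^*)^{-1}Zz+D^*Cz=\chi(\sigma)^*Kz+o(1),\qquad\sigma\to\infty. \tag{8}$$

Under (i), $\Omega$ is invertible because $\chi^{-1}$ is bounded. Then (8) gives $(B_w^*Z+D^*C)z=\Omega^*Kz$, and (6) becomes (1). So (i) implies (iii), which contains (ii).

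Under (ii), formula (8) shows that $\chi(\sigma)^*v_0$ converges for $v_0\in\operatorname{ran}K$. If $v_0\perp\operatorname{ran}K$, then $v_0^*\Lambda$ vanishes on $D(A)$, hence on $X$. The Laplace transform of (7) is $(\chi(s)-\chi(\sigma))v/(\sigma-s)$, so $v_0^*\chi$ is constant. This proves (i). ∎

We shall compare spectral factors by means of the following lemma.

**Lemma 1.** *Let $\Phi,\Phi_0\ge I$ be bounded matrix functions on the imaginary axis, with spectral factors $\chi,\chi_0$.*

*(a) With $\delta=\mathrm M_\sigma[\|\Phi-\Phi_0\|]$,*
$$(1+\delta)^{-1}\chi_0(\sigma)^*\chi_0(\sigma)\le\chi(\sigma)^*\chi(\sigma)\le(1+\delta)\chi_0(\sigma)^*\chi_0(\sigma).$$

*(b) If $\Phi\sim\Phi_0$ and $\chi_0$ is regular, then $\chi$ is regular.*

*Proof.* Put $\Theta=\chi\chi_0^{-1}$. As $\|\chi_0^{-1}\|\le1$, we have $\|\Theta^*\Theta-I\|\le\|\Phi-\Phi_0\|$ on the axis. Thus $\|\Theta(\sigma)\|^2\le\mathrm M_\sigma[\|\Theta\|^2]\le1+\delta$. Exchanging $\chi$ and $\chi_0$ completes (a).

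For (b), note that $\int\Theta(i\omega)^{-1}(\sigma+i\omega)^{-2}d\omega=0$, since $\Theta^{-1}\in\mathbf H^\infty$. Cauchy's formula can therefore be written as
$$\Theta'(\sigma)=-\frac1{2\pi}\int_{\mathbb R}\frac{\Theta(i\omega)-\Theta(i\omega)^{-*}}{(\sigma-i\omega)^2}\,d\omega.$$
The numerator has norm at most $\|\Theta^{-1}\|_\infty\|\Phi-\Phi_0\|$. Moreover, $\int_1^\infty(\sigma^2+\omega^2)^{-1}d\sigma\le2/(1+|\omega|)$. Hence $\Theta'$ is integrable on $(1,\infty)$, and $\Theta(\sigma)$ converges. ∎

### 3.2. Smooth perturbations of a scalar speed

The construction uses two lemmas. The first is a form of the classical adiabatic theorem [15].

**Lemma 2.** *Let $\Delta$ be Hermitian and $\Xi$ skew-Hermitian, with $\Xi=\Delta Y-Y\Delta$ for some matrix $Y$. Put $\Delta_\theta=e^{\theta\Xi}\Delta e^{-\theta\Xi}$. Let $\beta,\rho,\theta\in C^1([a,b];\mathbb R)$ satisfy $\theta'=\beta\rho$. For real $\omega\ne0$, the solution of $T'=-i\omega\beta\Delta_\theta T$, $T(a)=I$, obeys*
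$$\Big\|T(b)-e^{\theta(b)\Xi}e^{-i\omega\Delta\int_a^b\beta}e^{-\theta(a)\Xi}\Big\|\le\frac c{|\omega|}\Big(|\rho(a)|+|\rho(b)|+\int_a^b\big(|\rho'|+|\rho\theta'|\big)d\zeta\Big),$$
*where $c=\|Y\|(1+\|\Xi\|)$.*

*Proof.* The function $R=e^{-\theta\Xi}Te^{\theta(a)\Xi}$ solves $R'+(i\omega\beta\Delta+\theta'\Xi)R=0$, $R(a)=I$. This equation has a unitary propagator. Put $\phi(\zeta)=\int_a^\zeta\beta$ and $\tilde R=(I+i\rho Y/\omega)e^{-i\omega\phi\Delta}$. The terms $\theta'\Xi$ and $-\beta\rho(\Delta Y-Y\Delta)$ cancel, leaving
$$\tilde R'+(i\omega\beta\Delta+\theta'\Xi)\tilde R=\frac i\omega(\rho'Y+\rho\theta'\Xi Y)e^{-i\omega\phi\Delta}.$$
Variation of constants gives the estimate. ∎

The second lemma shows that the weight $P_W$ depends on $W$, apart from two special cases.

**Lemma 3.** *Let $\|A_d\|<1$ and $B_d\ne0$. If $P_W$ is the same for all $W\in SU(n)$, then the nonnegative solution of the CARE is a multiple of $I$.*

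*Proof.* Work in an orthonormal basis whose first vector lies in $\operatorname{ran}B_d$. Let $\mathcal K$ be the set of diagonal matrices with entries in $[0,r]$, where $r=\|C_d\|^2/(1-\|A_d\|^2)$. By (4), $0\le\mathcal R(\Pi)\le rI$ for $\Pi\in\mathcal K$.

Send $\Pi\in\mathcal K$ to the diagonal matrix that lists the eigenvalues of $\mathcal R(\Pi)$ in decreasing order. This continuous self-map of $\mathcal K$ has a fixed point $\Pi^\downarrow$ by Brouwer's theorem. The increasing order gives a fixed point $\Pi^\uparrow$. Each fixed point is unitarily similar to its image under $\mathcal R$, so each is of the form $\Pi_W$ with $W\in SU(n)$.

By hypothesis, $\Sigma=\Pi^\uparrow-\Pi^\downarrow$ satisfies $B_d^*\Sigma B_d=0$. The two matrices thus have the same first entry $c$, and their orderings give
$$\Pi^\downarrow\le cI\le\Pi^\uparrow.$$
Hence $\Sigma\ge0$ and $\Sigma B_d=0$. It follows that both matrices give the same $P$ and $V$, so $\mathcal R(\Pi^\uparrow)-\mathcal R(\Pi^\downarrow)=A_d^*\Sigma A_d$. Taking traces,
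$$\operatorname{tr}\Sigma=\operatorname{tr}(A_d^*\Sigma A_d)\le\|A_d\|^2\operatorname{tr}\Sigma .$$
Therefore $\Sigma=0$, both fixed points equal $cI$, and $\mathcal R(cI)=cI$. ∎

We measure perturbations in the Gevrey norm $\|N\|_\gamma=\sup_{j\ge0}\|N^{(j)}\|_\infty/(j!)^\gamma$.

**Theorem 1.** *Let $n\ge2$, let $\lambda_0I$ be a scalar density, and let $\gamma>1$, $\varepsilon>0$. There is a Hermitian $N\in C^\infty([0,1];\mathbb C^{n\times n})$ with $\|N\|_\gamma<\varepsilon$ such that*
$$\mathcal H=(\lambda_0^{-1}I+N)^{-1}$$
*is a density with the following properties, for all $p,m$ and all $A_d,B_d,C_d,D_d$ with $\|A_d\|<1$.*

*(a) Every matrix $P_W$, $W\in SU(n)$, is a cluster point of $\chi(\sigma)^*\chi(\sigma)$ as $\sigma\to\infty$.*

*(b) The Weiss–Weiss equation holds if and only if $B_d=0$ or the nonnegative solution of the CARE is a multiple of $I$. In these two cases it holds for every density.*

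*Proof.* *Step 1: building blocks.* Let $W_0=I$ and let $(W_k)_{k\ge1}$ be dense in $SU(n)$. Write $W_kW_{k-1}^{-1}=e^{\Xi_k}$ with $\Xi_k$ skew-Hermitian and traceless.

The discrete Fourier transform of an orthonormal eigenbasis of $\Xi_k$ is a basis in which $\Xi_k$ has zero diagonal. Let $\Delta_k=\operatorname{diag}(1,\dots,n)$ in that basis. Then $\Xi_k=\Delta_kY_k-Y_k\Delta_k$ has a solution $Y_k$.

Choose a real function $\beta_k$ of Gevrey order $\gamma'\in(1,\gamma)$, compactly supported in $I_k=(1-2^{1-k},1-2^{-k})$, with $\int\beta_k=0$ and $\int\beta_k^2=1$. Put
$$\theta_k(\zeta)=\int_0^\zeta\beta_k^2,\qquad N_k=\beta_k\,e^{\theta_k\Xi_k}\Delta_ke^{-\theta_k\Xi_k}.$$
Then $N_k$ is of Gevrey order $\gamma'$, so $\|N_k\|_\gamma<\infty$. Let $T_k(\omega)$ be the propagator of $T'=-i\omega N_kT$ across $I_k$. Lemma 2 with $\rho=\beta_k$ gives a constant $c_k\ge\|N_k\|_\gamma$ such that
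$$\|T_k(\omega)-W_kW_{k-1}^{-1}\|\le c_k/|\omega|.$$
So a block is close to the identity at low frequencies and close to a prescribed unitary matrix at high frequencies.

*Step 2: separating the frequencies.* We may assume $\varepsilon<\min\{1,\operatorname{ess\,inf}\lambda_0^{-1}\}$. Choose $\eta_j>0$ recursively, setting $\sigma_k=k^2\sum_{j\le k}c_j/\eta_j$, so that
$$c_j\eta_j<2^{-j}\varepsilon,\qquad c_j\eta_j\le\frac{2^{-j}}{k^2\sigma_k}\quad(1\le k<j).$$
Let $N=\sum_j\eta_jN_j$. Then $\|N\|_\gamma<\varepsilon$, $\mathcal H$ is a density, and $\sigma_k\to\infty$.

With $\tau$ as in (5), $e^{i\omega\tau}E(i\omega)$ is the propagator of $T'=-i\omega NT$ across $[0,1]$. We use Step 1 on the first $k$ blocks and the integral equation on the remaining interval. All factors are unitary, so the errors add:
$$\|e^{i\omega\tau}E(i\omega)-W_k\|\le\sum_{j\le k}\frac{c_j}{\eta_j|\omega|}+|\omega|\sum_{j>k}c_j\eta_j\le\frac2k
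\qquad\text{if }\ \frac{\sigma_k}k\le|\omega|\le k\sigma_k. \tag{9}$$
The remaining frequencies have mass at most $4/(\pi k)$ for $\mathrm M_{\sigma_k}$.

*Step 3: proof of (a).* By (3) and $\|A_d\|<1$, $\Phi(i\omega)$ is a Lipschitz function of the unitary matrix $E(i\omega)$. Replacing $E(s)$ by $e^{-s\tau}W$ gives the Popov function $\Phi_W$ of the system with density $\lambda_0I$ and matrices $(A_dW,B_d,C_dW,D_d)$. By (5), its spectral factor tends to $P_W^{1/2}$. By (9),
$$\mathrm M_{\sigma_k}[\|\Phi-\Phi_W\|]\le c\,(k^{-1}+\|W_k-W\|).$$
Along a subsequence with $W_k\to W$, Lemma 1(a) yields $\chi(\sigma_k)^*\chi(\sigma_k)\to P_W$.

*Step 4: proof of (b).* If $\chi$ is regular, all $P_W$ coincide by (a), and Lemma 3 gives the stated alternative.

Conversely, let $\mathcal H$ be any density. If $B_d=0$, then $G$ and $\chi$ are constant. If $\Pi=cI$ solves the CARE, with $c\ge0$, consider the $\mathbf H^\infty$ function
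$$\chi(s)=P^{1/2}\big[I-F_dE(s)(I-A_dE(s))^{-1}B_d\big].$$
Insert $x=E(s)(I-A_dE(s))^{-1}B_du$ in (4). Since $x=E(s)(A_dx+B_du)$, we obtain $\chi(s)^*\chi(s)\ge I+G(s)^*G(s)$ for $\operatorname{Re}s\ge0$, with equality on the axis. Hence $\chi$ is a spectral factor, and $\chi(\sigma)\to P^{1/2}$. In both cases Proposition 1 applies. ∎

**Remark 1.** Consider any exponentially stable system of [9] with $n\ge2$, $B_d\ne0$ and $C_d\ne0$. After a constant change of coordinates it falls under the negative case of Theorem 1. Indeed, the invertible matrices $T$ with $\|TA_dT^{-1}\|<1$ form a nonempty open set. Since $\Pi\ne0$, the transformed solution $T^{-*}\Pi T^{-1}$ is not a multiple of $I$ for some such $T$.

### 3.3. Analytic and Hölder continuous densities

We now give conditions under which (1) survives.

**Definition 2.** A density is *tame* on $[a,b]$ if $\mathcal H^{-1}=\sum_{j=1}^r\mu_jQ_j$ there, with measurable $\mu_1<\dots<\mu_r$ a.e. and continuous nonzero orthogonal projections $Q_j$ summing to $I$, and if one of the following holds:

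(T1) the $Q_j$ are of class $C^\alpha$ for some $\alpha\in(1/2,1]$, and $g\ge g_0>0$;

(T2) the $Q_j$ are Lipschitz, and $g^{-\eta}\in L^1(a,b)$ for some $\eta>0$.

Here $g=\min_j(\mu_{j+1}-\mu_j)$, with $g=1$ if $r=1$.

**Proposition 2.** *If $[0,1]$ can be divided into finitely many intervals on which $\mathcal H$ is tame, then $E\sim E_0$ for a finite sum $E_0(s)=\sum_lM_le^{-st_l}$ with matrices $M_l$ and $t_l>0$.*

The proof estimates $E$ on the real axis and transfers the result to the imaginary axis, in the spirit of the trace formula method of [16].

*Proof.* Since $\sim$ respects products, it suffices to treat the propagator across one interval $[a,b]$. We again call it $E$.

*Step 1: exterior powers.* Let $\nu_1\le\dots\le\nu_n$ be the eigenvalues of $\mathcal H^{-1}$ with multiplicities, and put $\tau_k=\int_a^b\nu_k$. Let $e_1,\dots,e_n$ be an orthonormal basis adapted to $Q_1(a),\dots,Q_r(a)$, in this order. For fixed $k$, define
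$$v(\zeta,s)=e^{s\int_a^\zeta(\nu_1+\dots+\nu_k)}\,E(\zeta,s)e_1\wedge\dots\wedge E(\zeta,s)e_k .$$
Then $v'=-sLv$, where $L(\zeta)$ is Hermitian with eigenvalues $\sum_{l=1}^k(\nu_{i_l}-\nu_l)$, $i_1<\dots<i_k$. Each of these is zero or at least $g$. If $Q$ denotes the orthogonal projection onto $(\ker L)^\perp$, then
$$gQ\le L\le cQ,\qquad Q(a)v(a,s)=0 .$$
The projection $I-Q$ is a fixed sum of tensor products $Q_{j_1}\otimes\dots\otimes Q_{j_k}$, restricted to antisymmetric tensors. Thus $Q$ has the regularity of the $Q_j$.

We have $\|v\|\le1$ for $\operatorname{Re}s\ge0$, with equality on the axis. Put $F_k(s)=v(b,s)$. We claim that, for some $\delta>0$,
$$1-\|F_k(\sigma)\|^2=2\sigma\int_a^b\langle Lv,v\rangle\,d\zeta\le c\,\sigma^{-\delta},\qquad\sigma\ge1. \tag{10}$$
The equality follows from the differential equation. In the next two steps $s=\sigma$, and $c$ denotes constants independent of $\sigma$.

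*Step 2: proof of (10) under (T1).* Fix $\zeta_0$, put $\bar Q=Q(\zeta_0)$, and consider $\zeta\in[a,b]$ with $\zeta_0\le\zeta\le\zeta_0+1/\sigma$. There $\|(\bar Q-Q)v\|\le c\sigma^{-\alpha}$. The Cauchy–Schwarz inequality for $L$ gives
$$\operatorname{Re}\langle Lv,\bar Qv\rangle\ge\tfrac12\langle Lv,v\rangle-c\sigma^{-2\alpha}\ge\tfrac{g_0}4\|\bar Qv\|^2-c\sigma^{-2\alpha}.$$
Hence $(\|\bar Qv\|^2)'\le-\tfrac12\sigma g_0\|\bar Qv\|^2+c\sigma^{1-2\alpha}$, and so
$$\|(Qv)(\zeta)\|\le e^{-\sigma g_0(\zeta-\zeta_0)/4}\|(Qv)(\zeta_0)\|+c\sigma^{-\alpha}.$$
Iterating from $\zeta_0=a$ in steps of length $1/\sigma$ gives $\|Qv\|\le c\sigma^{-\alpha}$ on $[a,b]$. Thus (10) holds with $\delta=2\alpha-1$.

*Step 3: proof of (10) under (T2).* From $(I-Q)L=0$ and $Q'=QQ'+Q'Q$ we get
$$\big(\|(I-Q)v\|^2\big)'=-2\operatorname{Re}\langle Q'v,Qv\rangle .$$
Therefore $1-\|F_k(\sigma)\|^2\le c\int_a^b\|Qv\|$.

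The set where $g<\sigma^{-1/2}$ has measure at most $c\sigma^{-\eta/2}$. The equality in (10) gives $\int g\|Qv\|^2\le1/(2\sigma)$, so the complement of that set contributes at most $\sigma^{-1/4}$ to $\int\|Qv\|$. Thus (10) holds with $\delta=\min\{\eta/2,1/4\}$.

*Step 4: the imaginary axis.* By the Poisson formula and (10),
$$\mathrm M_\sigma\big[\|F_k-F_k(\sigma)\|^2\big]=1-\|F_k(\sigma)\|^2\le c\sigma^{-\delta}.$$
Since $\mathrm M_{2\sigma}\le2\mathrm M_\sigma$ on nonnegative functions, $\|F_k(2\sigma)-F_k(\sigma)\|\le c\sigma^{-\delta/2}$. Hence $F_k(2^j)$ converges to a vector $f_k$, and
$$\int_{2^j\le|\omega|\le2^{j+1}}\|F_k(i\omega)-f_k\|\frac{d\omega}{|\omega|}\le c\,\mathrm M_{2^j}[\|F_k-f_k\|]\le c\,2^{-j\delta/2}.$$
Summing over $j$ shows that $F_k\sim f_k$.

On the axis, the vectors $x_k=e^{i\omega\tau_k}E(i\omega)e_k$ are orthonormal, and $F_k=x_1\wedge\dots\wedge x_k$. With $F_0=1$, this gives
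$$\langle x_k,x\rangle=\langle F_k,F_{k-1}\wedge x\rangle,\qquad x\in\mathbb C^n.$$
So $x_k\sim x_k^0$ for a constant vector $x_k^0$, and $E\sim\sum_ke^{-s\tau_k}x_k^0e_k^*$. ∎

**Theorem 2.** *Let (2) be exponentially stable, and suppose that $[0,1]$ can be divided into finitely many intervals on which $\mathcal H$ is tame. Then the Weiss–Weiss equation holds. The assumption on $\mathcal H$ is met if*

*(a) $\mathcal H$ is real-analytic on $[0,1]$, or*

*(b) $\mathcal H\in C^\alpha([0,1])$ with $\alpha>1/2$, and its eigenvalues have constant multiplicities.*

*Proof.* Let $APW$ be the algebra of series $\sum_lM_le^{-i\omega t_l}$ with real $t_l$ and $\sum_l\|M_l\|<\infty$. We use two known facts. First, an element with a bounded inverse has its inverse in $APW$. Second, a uniformly positive definite matrix function in $APW$ equals $\chi_0^*\chi_0$, where $\chi_0^{\pm1}$ are such series with all $t_l\ge0$, see [5, 6]. This $\chi_0$ is a spectral factor, and it is regular by dominated convergence.

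The function $(I-A_dE)^{-1}$ is the transfer function for the matrices $(A_d,I,A_d,I)$. By exponential stability it is bounded on the axis. Hence $d=\det(I-A_dE)$ satisfies $|d|\ge c>0$ there.

Take $E_0$ from Proposition 2 and put $d_0=\det(I-A_dE_0)$, so that $d_0\sim d$. Suppose that $|d_0|<c/2$ at some point of the axis. By almost periodicity, this inequality then holds on a relatively dense family of intervals of fixed length, which contradicts $d_0\sim d$. Thus $|d_0|\ge c/2$.

Replacing $E$ by $E_0$ in (3) therefore defines on the axis a function $G_0\in APW$ with $G_0\sim G$. The function $\Phi_0=I+G_0^*G_0$ has a regular spectral factor, and $\Phi\sim\Phi_0$. Lemma 1(b) and Proposition 1 prove the first assertion.

In case (a), Rellich's theorem [17, Ch. II, §6] provides analytic eigenvalues and eigenprojections. Distinct eigenvalue branches meet at finitely many points and to finite order. Cutting at these points gives (T2). In case (b), the gaps are bounded below and the Riesz projections are of class $C^\alpha$, which gives (T1). ∎

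**Remark 2.** Condition (T1) asks for no continuity of the eigenvalues. With $r=1$ it covers the measurable scalar speeds of [9].

## 4. Two examples showing that Theorem 2 is sharp

In this section $n=2$, $p=m=1$, and the boundary conditions are
$$w_1(0,t)=u(t),\qquad w_2(0,t)=0,\qquad y(t)=w_2(1,t). \tag{11}$$
Thus $A_d=0$, free solutions vanish in finite time, and $G=E_{21}$. Since $\log|\chi|$ is bounded and harmonic,
$$\log|\chi(\sigma)|^2=\mathrm M_\sigma\big[\log(1+|E_{21}|^2)\big]. \tag{12}$$
We apply Lemma 2 with
$$\Delta=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\quad
\Xi=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\quad
Y=-\frac12\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad
\Delta_\theta=\begin{bmatrix}\cos2\theta&\sin2\theta\\ \sin2\theta&-\cos2\theta\end{bmatrix}.$$

### 4.1. A smooth density

The first coefficient is a variant of Rellich's smooth matrix with discontinuous eigenprojections [17, Ch. II, §5]. It is $C^\infty$ on $[0,1]$. Away from $\zeta=0$ it is analytic and has simple eigenvalues.

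**Theorem 3.** *Let $\mathcal H(\zeta)^{-1}=I+e^{-1/\zeta}\Delta_{\log\zeta}$ and $\mathcal H(0)=I$. For the boundary conditions (11),*
$$|\chi(\sigma)|^2=1+\sin^2(\log\log\sigma)+o(1),\qquad\sigma\to\infty.$$
*The Weiss–Weiss equation fails, and the $z\in D(A)$ with $Zz\in D(B_w^*)$ form a hyperplane of $D(A)$.*

*Proof.* For $|\omega|>e$, define $a\in(0,1)$ by $|\omega|=a^{-3/2}e^{1/a}$. The matrix $e^{i\omega}E(i\omega)$ is the propagator of $T'=-i\omega e^{-1/\zeta}\Delta_{\log\zeta}T$ across $[0,1]$. The propagator across $[0,a]$ differs from $I$ by at most
$$|\omega|\int_0^ae^{-1/\zeta}d\zeta\le|\omega|a^2e^{-1/a}=a^{1/2}.$$

On $[a,1]$, use Lemma 2 with $\beta=e^{-1/\zeta}$, $\theta=\log\zeta$ and $\rho=\zeta^{-1}e^{1/\zeta}$. The function $\rho$ is decreasing, and $\int_a^1\rho\theta'\le e^{1/a}\le\rho(a)$. The error is therefore $O(\rho(a)/|\omega|)=O(a^{1/2})$.

Since $\theta(1)=0$, the matrix $E(i\omega)$ is a diagonal unitary matrix times $e^{-(\log a)\Xi}$, up to $O(a^{1/2})$. Also $\log(1/a)=\log\log|\omega|+o(1)$. Hence
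$$|E_{21}(i\omega)|^2=\sin^2(\log\log|\omega|)+o(1).$$
Substitute $\omega=\sigma t$ in (12). For $t\ne0$ we have $\log\log|\sigma t|-\log\log\sigma\to0$, so dominated convergence gives the stated asymptotics.

By (8), a state $z\in D(A)$ satisfies $Zz\in D(B_w^*)$ exactly when $Kz=0$. The functional $K$ is nonzero by Proposition 1. ∎

### 4.2. A Hölder continuous density with distinct constant speeds

Fix $0<\varepsilon<1$ and $\kappa>0$. Let $\mathcal B$ be the set of real functions $\theta$ on $[0,1]$ with
$$\theta(0)=\theta(1)=0,\qquad[\theta]:=\sup_{\zeta\ne\zeta'}\frac{|\theta(\zeta)-\theta(\zeta')|}{|\zeta-\zeta'|^{1/2}}\le\kappa .$$
It is a complete metric space for the uniform distance. For $\theta\in\mathcal B$, the density $\mathcal H=(I+\varepsilon\Delta_{\theta})^{-1}$ is of class $C^{1/2}$ and has the constant simple eigenvalues $(1\pm\varepsilon)^{-1}$.

**Theorem 4.** *For all $\theta$ in a dense $G_\delta$ subset of $\mathcal B$, the system with this density and the boundary conditions (11) satisfies*
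$$1=\liminf_{\sigma\to\infty}|\chi(\sigma)|<\limsup_{\sigma\to\infty}|\chi(\sigma)|.$$
*For these $\theta$ the Weiss–Weiss equation fails.*

*Proof.* Put $m_\theta(\sigma)=\mathrm M_\sigma[|E_{21}|^2]$. By (12),
$$m_\theta(\sigma)\log2\le\log|\chi(\sigma)|^2\le m_\theta(\sigma).$$
For fixed $\sigma$, $m_\theta(\sigma)$ is continuous in $\theta$ by dominated convergence. By Baire's theorem, it suffices to find $c_1>0$ such that all the open sets
$$\mathcal U_k=\{\theta:\inf_{\sigma>k}m_\theta(\sigma)<1/k\},\qquad\mathcal O_k=\{\theta:\sup_{\sigma>k}m_\theta(\sigma)>c_1\}$$
are dense in $\mathcal B$.

*Step 1: smooth angles.* The smooth $\theta_0\in\mathcal B$ with $[\theta_0]<\kappa$ are dense. To see this, extend $\theta$ by zero, replace it by $t\,\theta(\frac12+(\zeta-\frac12)/t)$ with $t<1$ close to $1$, and mollify.

For such a $\theta_0$, Lemma 2 with $\beta=\varepsilon$ gives $E_{21}(i\omega)=O(1/|\omega|)$. Hence $m_{\theta_0}(\sigma)\to0$, and $\mathcal U_k$ is dense. It remains to approximate each such $\theta_0$ by elements of $\mathcal O_k$.

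*Step 2: a random perturbation.* Let $\phi_0=0$, $\phi_1(t)=\max\{0,\frac14-|t-\frac14|\}$ and $\phi_2(t)=\phi_1(t-\frac12)$. For a large integer $q$, put $\delta=\kappa q^{-1/2}$ and
$$\theta(\zeta)=\theta_0(\zeta)+\delta\sum_{l=0}^{q-1}\phi_{j_l}(q\zeta-l),$$
where the $j_l$ are independent and uniform on $\{0,1,2\}$.

Over a distance $h$, the added term changes by at most $\delta\min\{1/4,qh\}\le\frac\kappa2h^{1/2}$. Choose $h_*>0$ with $\|\theta_0'\|_\infty h_*^{1/2}\le\kappa/2$. For $h\le h_*$, the increments of $\theta$ are at most $\kappa h^{1/2}$. For $h\ge h_*$ they are at most $[\theta_0]h^{1/2}+\delta/4$, which is below $\kappa h^{1/2}$ when $q$ is large. Thus every realization lies in $\mathcal B$, within distance $\delta/4$ of $\theta_0$.

*Step 3: one cell.* Let $\omega=\xi q/\varepsilon$ with $\xi\in[1,2]$. On the $l$-th cell, use the variable $t=q\zeta-l$. After removing a scalar phase, the propagator solves $T'=-i\xi\Delta_\theta T$. With $U_l=e^{\theta_0(l/q)\Xi}$ and $j_l=j$, we have
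$$U_l^*\Delta_\theta U_l=\Delta+2\delta\phi_j(t)\begin{bmatrix}0&1\\1&0\end{bmatrix}+O(q^{-1}).$$
All remainders here are uniform in $l$, $j$ and $\xi$. By variation of constants, the propagator across the cell is
$$T_{l,j}=U_le^{-i\xi\Delta}\big(I-i\delta Y_j+O(q^{-1})\big)U_l^*,$$
where
$$Y_j=\begin{bmatrix}0&y_j\\ \bar y_j&0\end{bmatrix},\qquad y_j=2\xi\int_0^1\phi_j(t)e^{2i\xi t}dt .$$
We have $y_0=0$, $\operatorname{Im}y_1>0$ and $y_2=e^{i\xi}y_1$. So $Y_1$ and $Y_2$ are linearly independent over $\mathbb R$, and no nonzero traceless Hermitian matrix commutes with both. By compactness, there is an absolute constant $c_0>0$ such that
$$\|Y_1\varrho-\varrho Y_1\|_F^2+\|Y_2\varrho-\varrho Y_2\|_F^2\ge c_0\|\varrho\|_F^2$$
for all traceless Hermitian $\varrho$ and all $\xi\in[1,2]$. Here $\|\cdot\|_F$ is the Frobenius norm.

The three matrices $\varrho_j=T_{l,j}\varrho T_{l,j}^*$ have the same norm as $\varrho$. Applying the last inequality to $U_l^*\varrho U_l$ gives
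$$\|\varrho_1-\varrho_0\|_F^2+\|\varrho_2-\varrho_0\|_F^2\ge\big(c_0\delta^2-O(q^{-3/2})\big)\|\varrho\|_F^2.$$
For large $q$ it follows that
$$\Big\|\frac13\sum_j\varrho_j\Big\|_F^2=\|\varrho\|_F^2-\frac19\sum_{i<j}\|\varrho_i-\varrho_j\|_F^2\le\Big(1-\frac{c_0\kappa^2}{10q}\Big)\|\varrho\|_F^2. \tag{13}$$

*Step 4: all cells.* By independence, the expectation of $E(i\omega)\Delta E(i\omega)^*$ is obtained from $\Delta$ by $q$ successive averages of the form (13). Its norm is thus at most $e^{-c_0\kappa^2/20}\|\Delta\|_F$. Since $\operatorname{tr}(\Delta E\Delta E^*)=2-4|E_{21}|^2$, we get
$$\mathbb E\,|E_{21}(i\omega)|^2\ge\tfrac12\big(1-e^{-c_0\kappa^2/20}\big)=:10c_1$$
for $\sigma\le\omega\le2\sigma$, where $\sigma=q/\varepsilon$. The constant $c_1$ does not depend on $\theta_0$.

The interval $[\sigma,2\sigma]$ has mass $(\arctan2-\pi/4)/\pi>1/10$ for $\mathrm M_\sigma$. Hence $\mathbb E\,m_\theta(\sigma)>c_1$, and for large $q$ some realization lies in $\mathcal O_k$. Letting $q\to\infty$ shows that $\mathcal O_k$ is dense. ∎

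## 5. Perspectives

All waves in (2) travel in the same direction, which makes $E(i\omega)$ unitary. For general port-Hamiltonian systems this matrix only preserves an indefinite form, and we do not know whether the exponent $1/2$ remains the threshold there. Theorem 2 also assumes exponential stability, so stabilizable and detectable systems remain to be treated. Finally, Theorem 1(a) exhibits the matrices $P_W$ as cluster points of $\chi(\sigma)^*\chi(\sigma)$. It would be interesting to describe all cluster sets that smooth densities can produce.
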